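# STABILITY OF MULTI-REGION TRAFFIC NETWORKS UNDER A SINGLE PI-REGULATOR: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when one saturated PI-regulator, which measures only the total number of vehicles, can globally exponentially stabilize a discrete-time traffic network with any number of regions and arbitrary fixed routing. We assume that the speed in each region is a positive non-increasing function of its accumulation and that regions do not block each other. The requested inflow has a positive lower bound, and controlled and uncontrolled traffic share the same routing. For every sufficiently short sampling period, stabilizing gains exist if and only if the steady states pass a test in which routes and trip lengths appear only through the mean distance travelled in each region. A range of such gains is given, and they also yield Input-to-State Stability. For unimodal regional diagrams and an uncongested set point with at most one region at capacity, the test is necessary for every time-invariant offset-free regulator that uses the same measurement. Local stability is also studied.

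## 1. Introduction

Gating control is designed as if the protected road network were a single reservoir [6,13]. The systems to which it is applied have the following features:

- The network consists of regions which congest at different levels.
- Vehicles follow different routes, may visit a region repeatedly, and make trips of different lengths.
- The regulator measures only the total number of vehicles and acts only on the total inflow, which is constrained.
- The preferred operating point is at capacity, where the uncontrolled network is not exponentially stable.

For one reservoir, Karafyllis and Papageorgiou [11] gave sufficient conditions, and separate necessary conditions, for global stability under PI control. They named composite systems as an eventual goal. The passage to networks is delicate, because even two identical regions have a multivalued relation between total accumulation and flow [7]. We ask for which networks the single-reservoir regulator nevertheless works.

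Let the cells $1,\dots,n$ be partitioned into regions $C_1,\dots,C_m$. Cell $j$ holds $y_j$ vehicles, region $i$ holds $\xi_i=\sum_{j\in C_i}y_j$, and the network holds $x=\sum_j y_j$. The dynamics are

$$
\begin{gathered}
y_k^+=(1-\theta_k)y_k+\sum_{j=1}^n p_{jk}\theta_jy_j+p_{0k}\varphi,\qquad k=1,\dots,n,\\
\varphi=\min(u+v,\,a-x),\qquad \theta_j=\mu_jw_i(\xi_i)\ \text{ for } j\in C_i .
\end{gathered}\tag{1.1}
$$

Here $u\in[b_{\min},b_{\max}]\subset\Re_+$ is the controlled inflow, $v\in\Re_+$ is the uncontrolled inflow, $a>0$ is the storage capacity, and $1/\mu_j>0$ is the mean distance travelled in cell $j$. The speeds satisfy

$$w_i\in C^1([0,a];(0,\infty))\text{ is non-increasing},\qquad \bar\theta:=\max_{i,\ j\in C_i}\mu_jw_i(0)<1.\tag{1.2}$$

The routing matrix $(p_{jk})_{j,k=0}^n$ is any irreducible stochastic matrix with $p_{00}=0$, where index $0$ denotes the exterior. The set $Y=\{y\in\Re_+^n:x\le a\}$ is positively invariant.

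A cell may represent a street, a destination, a route or a stage of a trip. Thus (1.1) allows origin-destination structure, cycles and non-exponential trip lengths. For $n=1$ it is the model of [11], with a time-invariant outflow function $f$ for which $f(x)/x$ is non-increasing and less than one.

Let $\lambda_j>0$ be defined by $\lambda_0=1$ and $\lambda_k=\sum_{j=0}^n\lambda_jp_{jk}$, $k=0,\dots,n$. The mean distance per trip in region $i$ and the *diagram* of that region are

$$\ell_i=\sum_{j\in C_i}\frac{\lambda_j}{\mu_j},\qquad f_i(s)=\frac{s\,w_i(s)}{\ell_i}.\tag{1.3}$$

A *steady state* is a pair $(\xi,\varphi)\in\Re_+^m\times\Re_+$ with $|\xi|:=\sum_i\xi_i\le a$ and $f_i(\xi_i)=\varphi$ for all $i$. The following assumption is in force throughout.

**(H1)** *A nominal steady state $(\xi^*,q^*)$ and a number $v^*\ge0$ are given. With $x^*=|\xi^*|$, $q_{\min}=b_{\min}+v^*$ and $q_{\max}=b_{\max}+v^*$, we have $0<q_{\min}<q^*<q_{\max}<a-x^*$.*

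We use the regulator of [11]:

$$u^+=\max\big(b_{\min},\min\big(b_{\max},\,u-k_1(x^+-x)-k_2(x^+-x^*)\big)\big).\tag{1.4}$$

Put $q=u+v^*$ and let $P$ be the projection onto $[q_{\min},q_{\max}]$. Then (1.4) reads

$$q^+=P\big(q-k_1(x^+-x)-k_2(x^+-x^*)\big).\tag{1.5}$$

The closed-loop state is $z=(y,q)\in S=Y\times[q_{\min},q_{\max}]$. For $j\in C_i$ define $\alpha_j=\lambda_j/(\mu_j\ell_i)$, and let $y(\xi)$ have components $\alpha_j\xi_i$. The nominal equilibrium is $z^*=(y^*,q^*)$, where $y^*=y(\xi^*)$. Unless stated otherwise, $v\equiv v^*$.

We address three questions.

1) When is $z^*$ locally exponentially stable for small integral gain?
2) For which networks do some gains give global exponential stability and Input-to-State Stability (ISS), and which gains will do?
3) Can another regulator with the same measurement succeed where the PI-regulator fails?

Question 1 is settled for $0<k_1<1$, apart from a semidefinite boundary case. The main result answers question 2 for all sufficiently short sampling periods: stabilizing gains exist exactly when two conditions on the diagrams $f_i$ hold. For such periods, unimodal diagrams and an uncongested set point with at most one region at capacity, the answer to question 3 is negative among time-invariant offset-free regulators.

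Earlier results are of a different kind. Two-region systems are analysed in the phase plane in [8], and linear multivariable regulators are designed in [1]. The global stabilizers of [10,14] allow blocking between cells, but use full-state feedback and require an acyclic network. Multi-commodity free-flow equilibria under constant inflows are studied in [17]. Low-gain theory for constrained integral control [16] assumes an exponentially stable plant. The closest recent work is [15], which allows integral action, model uncertainty and any connected network. It uses a sensor and an actuator in every region, and its conditions are sufficient for local convergence. To our knowledge, no necessary and sufficient condition for global stabilization of networks such as (1.1) by (1.4) has been published.

The function $E$ used below is a free energy of the type known from product-form queueing networks [12], their fluid models [4] and reaction kinetics [9]. Our Fact I is a discrete-time counterclockwise property in the sense of [2]. Replacing a network by one equivalent station is classical for stationary queueing models [5], and feedback control of total mass goes back at least to [3]. The main new ingredient is a storage function for the saturated regulator that matches $E$ (Fact III).

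Section 2 constructs the Lyapunov function and treats question 1. Section 3 treats questions 2 and 3. Section 4 gives examples, and Section 5 discusses the scope of the results.

**Notation.**

* $\Re_+=[0,\infty)$, $|\cdot|$ is the 1-norm, $\mathbf 1$ is the vector of ones, and $\top$ denotes transposition.
* $h(s)=s\ln s-s$, with $h(0)=0$.
* $K$ denotes a large positive constant, independent of the state, whose value may change.

## 2. Local Results

Near $z^*$ no constraint is active and the closed loop is continuously differentiable. Define

$$d_i=f_i'(\xi_i^*),\qquad M(c)=\operatorname{diag}(d_1,\dots,d_m)+c\,\mathbf 1\mathbf 1^\top .$$

**Proposition 2.1:** *Let $0<k_1<1$.*

*(i) If $M(k_1)$ is positive definite, then $z^*$ is locally exponentially stable for all sufficiently small $k_2>0$.*

*(ii) If $M(k_1)$ has a negative eigenvalue, then $z^*$ is unstable for all sufficiently small $|k_2|$. This is the case whenever $d_i<0$ for two regions.*

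The proof rests on five facts. The first three hold on all of $S$, and all five are used again in Section 3. Put

$$\omega_{jk}=\lambda_jp_{jk},\qquad r_0=\varphi,\qquad r_j=\theta_jy_j/\lambda_j\quad(j\ge1).$$

The total outflow is $\chi=\sum_{j\ge1}\omega_{j0}r_j$, and $\sum_{j\ge1}\omega_{j0}=1$. From (1.1) and (1.3),

$$y_k^+-y_k=\sum_{j=0}^n\omega_{jk}(r_j-r_k),\qquad f_i(\xi_i)=\sum_{j\in C_i}\alpha_jr_j,\qquad x^+=x+\varphi-\chi .\tag{2.1}$$

If $y=y(\xi)$, then $r_j=f_i(\xi_i)$ for $j\in C_i$. Hence, for a steady state $(\xi,\varphi)$, the point $y(\xi)$ is at rest whenever the admitted inflow is $\varphi$. Define

$$E(y)=\sum_{j=1}^n\Big(y_j\ln\frac{\mu_jy_j}{\lambda_j}-y_j\Big)+\sum_{i=1}^m\int_0^{\xi_i}\ln w_i(s)\,ds,$$

$$D(z)=\sum_{j=0}^n\sum_{k=1}^n\omega_{jk}\big(\sqrt{r_j}-\sqrt{r_k}\big)^2 .$$

For $p>0$ let $\psi(s,p)=\ln\min(p,a-s)$ if $s<a$, and $\psi(s,p)=0$ if $s\ge a$. To a point $(x,q)$ we attach the line $L(s)=q-k_1(s-x)$.

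**FACT I:** *If $0<k_1<1$ and $z\in S$, then $L(x^+)>0$ and*

$$E(y^+)-E(y)\le\int_x^{x^+}\psi(s,L(s))\,ds-(1-\bar\theta)D(z).\tag{2.2}$$

**Proof of Fact I:** We have $L(x^+)=q-k_1(\varphi-\chi)\ge(1-k_1)q>0$. Since $w_i$ is non-increasing, $\int_{\xi_i}^{\xi_i^+}\ln w_i\le(\xi_i^+-\xi_i)\ln w_i(\xi_i)$. With $\theta_k$ evaluated at $y$, this gives

$$E(y^+)-E(y)\le\sum_{k=1}^n\frac{\lambda_k}{\theta_k}\big(h(\hat r_k)-h(r_k)\big),\qquad \hat r_k:=\frac{\theta_ky_k^+}{\lambda_k}.$$

Let $X$ be a random variable equal to $r_k$ with probability $1-\theta_k$, and to $r_j$ with probability $\theta_k\omega_{jk}/\lambda_k$, $j=0,\dots,n$. Its mean is $\hat r_k$. The elementary inequality $s\ln(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$ yields

$$\mathbb E\,h(X)-h(\hat r_k)\ge\operatorname{Var}\sqrt X\ge(1-\theta_k)\frac{\theta_k}{\lambda_k}\sum_{j=0}^n\omega_{jk}\big(\sqrt{r_j}-\sqrt{r_k}\big)^2 .$$

This also holds when $\hat r_k=0$. Multiplying by $\lambda_k/\theta_k$ and summing over $k$, we obtain

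$$E(y^+)-E(y)+(1-\bar\theta)D\le h(\varphi)-\sum_{j\ge1}\omega_{j0}h(r_j)\le h(\varphi)-h(\chi)=\int_x^{x^+}\ln(\varphi+x-s)\,ds.$$

The function $s+\min(L(s),a-s)$ is non-decreasing and equals $x+\varphi$ at $s=x$. So $\min(L(s),a-s)$ is at least $\varphi+x-s$ for $s\ge x$, and at most $\varphi+x-s$ for $s\le x$. This gives (2.2) for either sign of $x^+-x$. ◁

Let $\theta_j^*$ be the nominal value of $\theta_j$. The nominal mean remaining trip times $\tau_j>0$ solve $\tau_j=1/\theta_j^*+\sum_{k\ge1}p_{jk}\tau_k$. Put $\tau=\max_j\tau_j$ and

$$R(\xi,q)=\sum_{i=1}^m\xi_i^*\Big(\sqrt{f_i(\xi_i)}-\sqrt{\min(q,a-|\xi|)}\Big)^2 .$$

**FACT II:** *For all $z\in S$,*

$$R(\xi,q)\le\sum_{j=1}^ny_j^*\big(\sqrt{r_j}-\sqrt\varphi\big)^2\le4\bar\theta\tau^2q^*D(z).\tag{2.3}$$

**Proof of Fact II:** The first inequality follows from (2.1) and the triangle inequality for the Euclidean norm with weights $\alpha_j$, $j\in C_i$, which sum to one.

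Put $\delta_j=\sqrt{r_j}-\sqrt\varphi$, so that $\delta_0=0$, and $N=\sum_{j\ge1}\lambda_j\delta_j^2/\theta_j^*$. The middle term of (2.3) is $q^*N$. The equations for $\lambda_j$ and $\tau_j$ give

$$N=\sum_{j\ge0,\,k\ge1}\omega_{jk}\tau_k(\delta_k^2-\delta_j^2)\le2\sum_{j\ge0,\,k\ge1}\omega_{jk}\tau_k\delta_k(\delta_k-\delta_j).$$

By the Cauchy–Schwarz inequality, $N\le2\tau\big(D\sum_k\lambda_k\delta_k^2\big)^{1/2}\le2\tau(\bar\theta ND)^{1/2}$. ◁

Fix $c\in(0,k_1)$ and define

$$g(s)=P\big(q^*-c(s-x^*)\big),\qquad B(x,q)=\max\big(0,(x-x^*)(g(x)-q)\big),\qquad\varepsilon=\frac{k_2}{(k_1-c)q_{\min}}.$$

The function $L-g$ decreases at rate at least $k_1-c$. It has a unique zero $\bar s$, and $|\bar s-x|\le|q-g(x)|/(k_1-c)$. For $q>0$ set

$$A(x,q)=\int_x^{\bar s}\big(\psi(s,L(s))-\psi(s,g(s))\big)\,ds .$$

Our Lyapunov function, which is bounded on $S$, is

$$V(z)=E(y)-\int_{x^*}^x\psi(s,g(s))\,ds+A(x,q)-\varepsilon B(x,q).\tag{2.4}$$

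**FACT III:** *If $0<c<k_1<1$ and $k_2>0$, then for all $z\in S$*

$$V(z^+)\le V(z)-(1-\bar\theta)D(z)+\varepsilon B(x,q).\tag{2.5}$$

**Proof of Fact III:** Write

$$W:=V+\varepsilon B=E(y)+\int_x^{\bar s}\psi(s,L(s))\,ds-\int_{x^*}^{\bar s}\psi(s,g(s))\,ds .$$

Let $\tilde q=L(x^+)$. The points $(x,q)$ and $(x^+,\tilde q)$ have the same $L$ and the same $\bar s$. Fact I therefore gives $W(y^+,\tilde q)\le W(y,q)-(1-\bar\theta)D(z)$. It remains to prove

$$A(x^+,q^+)\le A(x^+,\tilde q)+\varepsilon B(x^+,q^+).\tag{2.6}$$

For $q\ge g(x)$ and for $0<q\le g(x)$, respectively,

$$A=\int_x^\infty\big(\psi(s,\max(L,g))-\psi(s,g)\big)ds,\qquad A=\int_{-\infty}^x\big(\psi(s,g)-\psi(s,\min(L,g))\big)ds .$$

Since $\psi(s,\cdot)$ is non-decreasing, $A(x,\cdot)$ is non-increasing on $(0,g(x)]$ and non-decreasing on $[g(x),\infty)$. Moreover, $\psi(s,\cdot)$ has Lipschitz constant $1/q_{\min}$ on $[q_{\min},\infty)$, and the integrands vanish beyond $\bar s$. Hence, if $q\in[q_{\min},q_{\max}]$ and $q'$ lies between $q$ and $g(x)$,

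$$0\le A(x,q)-A(x,q')\le\frac{|q-q'|\,|q-g(x)|}{(k_1-c)q_{\min}}.\tag{2.7}$$

Put $e=x^+-x^*$ and $\hat q=P(\tilde q)$. Let $I$ be the closed interval with endpoints $\hat q$ and $g(x^+)$. It lies between $\tilde q$ and $g(x^+)$, so $A(x^+,\cdot)\le A(x^+,\tilde q)$ on $I$. This proves (2.6) when $q^+\in I$.

Otherwise, let $q'$ be the point of $I$ nearest to $q^+=P(\tilde q-k_2e)$. The numbers $g(x^+)-q^+$, $\hat q-q^+$ and $e$ have the same sign, and $|q'-q^+|\le|\hat q-q^+|\le k_2|e|$. By (2.7),

$$A(x^+,q^+)-A(x^+,q')\le\varepsilon|e|\,|g(x^+)-q^+|=\varepsilon B(x^+,q^+),$$

and (2.6) follows. ◁

We call the nominal steady state *nondegenerate* if the linear map

$$(\eta,\nu)\mapsto(d_1\eta_1-\nu,\dots,d_m\eta_m-\nu,\ \mathbf 1^\top\eta)\tag{2.8}$$

of $\Re^{m+1}$ is invertible. In that case, let $\beta$ be the $\nu$-component of the preimage of $(0,\dots,0,1)$. By the inverse function theorem, the nearby steady states form a $C^1$ curve parametrized by $|\xi|$, and $\beta$ is the derivative of $\varphi$ along it at $x^*$.

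**FACT IV:** *If the nominal steady state is nondegenerate and $\beta+c>0$, then $B(|\xi|,q)\le KR(\xi,q)$ near $(\xi^*,q^*)$.*

**Proof of Fact IV:** Otherwise there are points $(\xi^l,q^l)\to(\xi^*,q^*)$ with $B>0$ and $R/B\to0$. Let $t_l$ be their distance from $(\xi^*,q^*)$. Along a subsequence, $(\xi^l-\xi^*,q^l-q^*)/t_l\to(\eta,\nu)\ne0$.

Since $B=O(t_l^2)$, we have $R=o(t_l^2)$, so $d_i\eta_i=\nu$ for all $i$. Nondegeneracy gives $e:=\mathbf 1^\top\eta\ne0$ and $\nu=\beta e$. But $B>0$ gives $e(\nu+ce)\le0$ in the limit, which contradicts $\beta+c>0$. ◁

Near $z^*$ we have $V=U_c+A-\varepsilon B$, where

$$U_c(y)=E(y)-\int_{x^*}^x\ln\big(q^*-c(s-x^*)\big)ds,\qquad\frac{\partial U_c}{\partial y_j}=\ln\frac{r_j}{q^*-c(x-x^*)}.\tag{2.9}$$

Thus $U_c$ is $C^2$ near $y^*$ and has a critical point there. Both $A$ and $B$ are $O(|z-z^*|^2)$, the former by (2.7). Hence, near $z^*$,

$$|V(z)-V(z^*)|\le K|z-z^*|^2 .\tag{2.10}$$

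**FACT V:** *Let the nominal steady state be nondegenerate and $k_2>0$. If $V(z)\ge V(z^*)$ and $V(z^+)\le V(z)-D(z)/K$ near $z^*$, then $z^*$ is locally exponentially stable.*

**Proof of Fact V:** Let $z$ be close to $z^*$ and put $\delta=(D(z)+D(z^+))^{1/2}$. By Fact II, $r_j-q=O(\delta)$ both at $z$ and at $z^+$. By (2.1), $y^+-y=O(\delta)$. Hence $r_j^+-r_j=O(\delta)$ for $j\ge1$, and so $q^+-q=O(\delta)$. Now (1.5) gives $x-x^*=O(\delta)$, and (2.1) gives $f_i(\xi_i)-q=O(\delta)$.

By nondegeneracy and the inverse function theorem, $\xi-\xi^*$ and $q-q^*$ are $O(\delta)$. Since $y_j=\lambda_jr_j/\theta_j$, also $z-z^*=O(\delta)$. Therefore

$$V(z)-V(z^*)\ge V(z)-V(z^{++})\ge|z-z^*|^2/K .$$

Together with (2.10), this shows that $V-V(z^*)$ is comparable to $|z-z^*|^2$ and contracts by a fixed factor every two steps. ◁

**Proof of Proposition 2.1:** For $\zeta\in\Re^n$ put $\eta_i=\sum_{j\in C_i}\zeta_j$. Differentiate (2.9) and use $1/\xi_i^*+w_i'(\xi_i^*)/w_i(\xi_i^*)=d_i/q^*$. The Hessian form of $U_c$ at $y^*$ is

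$$Q_c(\zeta)=\sum_{i=1}^m\sum_{j\in C_i}\frac{(\zeta_j-\alpha_j\eta_i)^2}{y_j^*}+\frac{\eta^\top M(c)\eta}{q^*}.\tag{2.11}$$

(i) Choose $c\in(0,k_1)$ with $M(c)$ positive definite. If $d_i\eta_i=\nu$ for all $i$ and $e=\mathbf 1^\top\eta$, then $\eta^\top M(c)\eta=e(\nu+ce)$. Taking $e=0$ proves nondegeneracy, and taking $e=1$ proves $\beta+c>0$. Facts II–IV then give $V(z^+)\le V(z)-D(z)/K$ near $z^*$ for small $k_2>0$.

By (2.11), $Q_c$ is positive definite. Near $z^*$ we have $A=\int_x^{\bar s}\ln(L/g)\,ds$ with $L-g$ affine, so $A\ge(q-g(x))^2/K$. Hence $V\ge V(z^*)$ near $z^*$ for small $k_2$, and Fact V applies.

(ii) For $k_2=0$ the hyperplane $q=q^*-k_1(x-x^*)$ is locally invariant. On it, Facts I and II and (2.9) give

$$U_{k_1}(y^+)-U_{k_1}(y)\le-|\nabla U_{k_1}(y)|^2/K .$$

Let $J$ be the Jacobian of the restricted dynamics at $y^*$. Every quadratic form satisfies $|Q|\le K|\nabla Q|^2$. Comparing second-order terms, we get $Q_{k_1}(J\zeta)\le Q_{k_1}(\zeta)-|Q_{k_1}(\zeta)|/K$.

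By (2.11), $Q_{k_1}(\zeta)<0$ for some $\zeta$, and then $Q_{k_1}(J^t\zeta)\to-\infty$ exponentially. So $J$ has an eigenvalue outside the closed unit disc. The closed-loop Jacobian retains such an eigenvalue for small $|k_2|$.

Finally, if $d_i,d_l<0$ with $i\ne l$, then $\eta^\top M(k_1)\eta<0$ for the difference $\eta$ of the corresponding unit vectors. ◁

## 3. Global Results

Global stabilizability is governed by two conditions on the steady states.

**(H2)** *There is no steady state with $|\xi|>x^*$ and $\varphi=\min(q_{\min},a-|\xi|)$, and none with $|\xi|<x^*$ and $\varphi=q_{\max}$.*

**(H3)** *The nominal steady state is nondegenerate, and it is the only steady state with $|\xi|=x^*$ and $\varphi\in[q_{\min},q_{\max}]$.*

For one region, (H2) is the necessary condition of [11, Theorem 3.5] and (H3) always holds. For several regions, (H3) says that the measurement $x^*$ identifies the steady state. Define

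$$\kappa=\sup\Big(\{0\}\cup\Big\{\frac{q^*-\varphi}{|\xi|-x^*}:\ (\xi,\varphi)\text{ a steady state},\ |\xi|\ne x^*,\ \varphi\in[q_{\min},q_{\max}]\Big\}\Big).\tag{3.1}$$

This is the steepest downward chord from the nominal point in the (possibly multivalued) diagram of the whole network.

**Lemma 3.1:** *If (H3) holds, then $-\beta\le\kappa<\infty$. If (H2) also holds and $c>\kappa$, then there is $\Lambda>0$ such that*

$$B(|\xi|,q)\le\Lambda R(\xi,q)\quad\text{for all }\xi\in\Re_+^m\text{ with }|\xi|\le a\text{ and all }q\in[q_{\min},q_{\max}].\tag{3.2}$$

**Proof:** Along the local curve of steady states, the quotient in (3.1) tends to $-\beta$. The steady states with $\varphi\in[q_{\min},q_{\max}]$ that lie outside an open neighbourhood of the nominal one form a compact set, on which $|\xi|\ne x^*$. This proves the first claim.

Suppose that no $\Lambda$ works. Then there is a sequence with $B>0$ and $R/B\to0$. We may assume that it converges to some $(\xi,q)$, and that its total accumulation stays on one side of $x^*$. Put $e=|\xi|-x^*$ and $\varphi=\min(q,a-|\xi|)$. Since $B$ is bounded, $R(\xi,q)=0$, so $(\xi,\varphi)$ is a steady state.

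If the sequence stays above $x^*$, then $B>0$ gives $\varphi\le q\le q^*-ce$ in the limit. Suppose that $e>0$. If $\varphi\ge q_{\min}$, then $\kappa\ge c$, which is false. If $\varphi<q_{\min}$, then $\varphi=a-|\xi|=\min(q_{\min},a-|\xi|)$, contrary to (H2).

If the sequence stays below $x^*$, then $\varphi=q\ge q^*-ce$, and $e<0$ would again give $\kappa\ge c$.

So $e=0$ in both cases. Then $\varphi=q$, and $(\xi,q)=(\xi^*,q^*)$ by (H3). Since $\beta+c>0$, this contradicts Fact IV. ◁

We can now state the main sufficiency result.

**Theorem 3.2:** *Assume (H1)–(H3) and $\kappa<1$. Let $\kappa<c<k_1<1$, let $\Lambda$ satisfy (3.2), and let*

$$0<k_2<\frac{(1-\bar\theta)(k_1-c)\,q_{\min}}{4\bar\theta\,\tau^2\Lambda\,q^*}.\tag{3.3}$$

*Then there are $K>0$ and $\rho\in(0,1)$ such that, for every $z(0)\in S$ and every input $\{v(t)\in\Re_+\}_{t\ge0}$, the solution of (1.1), (1.4) satisfies*

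$$|z(t)-z^*|\le K\rho^t|z(0)-z^*|+K\max_{0\le s<t}|v(s)-v^*|,\qquad t\ge1.\tag{3.4}$$

*In particular, $z^*$ is globally exponentially stable for $v\equiv v^*$.*

**Proof:** First let $v\equiv v^*$. By (2.3), (2.5) and (3.2),

$$V(z^+)\le V(z)-\big(1-\bar\theta-4\varepsilon\Lambda\bar\theta\tau^2q^*\big)D(z)\quad\text{on }S.\tag{3.5}$$

The coefficient in parentheses is positive by (3.3). Since $V$ is bounded, $D(z(t))\to0$ along every solution. By continuity, $D$ vanishes along the whole forward orbit of each limit point $(y,q)$ of the solution.

On such an orbit, Fact II gives $r_j=\varphi$ for all $j$. By (2.1), $y$ is constant, hence so is $\varphi$, and $(\xi,\varphi)$ is a steady state. The regulator reduces to $q^+=P(q-k_2(x-x^*))$.

If $x>x^*$, then $q$ reaches $q_{\min}$, so $\varphi=\min(q_{\min},a-x)$. If $x<x^*$, then $q$ reaches $q_{\max}$, so $\varphi=q_{\max}$. Both cases contradict (H2). Thus $x=x^*$ and $\varphi=q$. By (H3), $\xi=\xi^*$ and $q=q^*$, and then $y_j=\lambda_jq^*/\theta_j^*=y_j^*$. Since $S$ is compact, every solution converges to $z^*$.

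It follows from (3.5) and (2.10) that $V\ge V(z^*)$ on $S$. By Fact V, an exponential estimate holds for solutions starting in an open neighbourhood of $z^*$. The preimages of this neighbourhood under the iterates of the closed-loop map cover $S$. By compactness, all solutions enter it within a common time. The closed-loop map is Lipschitz and fixes $z^*$, so $|z(t)-z^*|\le K\rho^t|z(0)-z^*|$ on all of $S$.

Finally, choose $t_0$ with $K\rho^{t_0}\le1/2$. The right-hand sides of (1.1), (1.4) are Lipschitz in $(z,v)$ on $S\times\Re_+$. Comparing a solution with the unperturbed solution that starts at $z(t)$, we obtain

$$|z(t+t_0)-z^*|\le\tfrac12|z(t)-z^*|+K\max_{t\le s<t+t_0}|v(s)-v^*| .$$

Iterating, and using the Lipschitz bound at intermediate times, gives (3.4) with new constants. ◁

**Remark 3.3:** Conditions (H2), (H3) and the numbers $\kappa$, $\Lambda$ depend on the cells and the routing only through the mean distances $\ell_i$. All other structure enters (3.3) through the two scalars $\bar\theta$ and $\tau$. The number of cells does not appear, and no open-loop stability is assumed.

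The converse holds for arbitrary gains.

**Theorem 3.4:** *Assume (H1). If $z^*$ is globally exponentially stable for some $k_1,k_2\in\Re$, then $k_2>0$ and (H2), (H3) hold.*

**Proof:** Let $(\xi,\varphi)$ be a steady state, and let $q\in[q_{\min},q_{\max}]$ satisfy

$$\varphi=\min(q,a-|\xi|),\qquad q=P\big(q-k_2(|\xi|-x^*)\big).\tag{3.6}$$

Then $(y(\xi),q)$ is an equilibrium, so it must be $z^*$.

As in [11], the intermediate value theorem gives $\xi_i\in(0,\xi_i^*)$ with $f_i(\xi_i)=q_{\min}$. For $k_2\le0$, this steady state satisfies (3.6) with $q=q_{\min}$. Hence $k_2>0$. A steady state violating (H2) now satisfies (3.6) with $q=q_{\min}$ or $q=q_{\max}$. One violating the uniqueness in (H3) satisfies it with $q=\varphi$. So neither exists.

Suppose that $(\eta,\nu)\ne0$ is in the kernel of (2.8). At $z=(y(\xi^*+t\eta),q^*+t\nu)$ we have $x=x^*$ and $r_j=q+o(t)$. By (2.1) and (1.5), $z^+-z=o(t)$. So the Jacobian at $z^*$ has the eigenvalue $1$, which is incompatible with exponential stability. ◁

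The requirement $\kappa<1$ is a condition on the sampling period. Multiplying the period by $T\in(0,1]$ multiplies $\mu_j$, $b_{\min}$, $b_{\max}$, $v^*$ and $q^*$ by $T$, and hence replaces $f_i$ by $Tf_i$. This preserves (1.2) and (H1), does not affect (H3), and replaces $\kappa$ by $T\kappa$.

**Corollary 3.5:** *Assume (H1). There is $T_0>0$ such that, for the network with any period $T\in(0,T_0)$, the following are equivalent:*

*(i) Some gains make $z^*$ globally exponentially stable.*

*(ii) Some gains give the ISS estimate (3.4).*

*(iii) Conditions (H2) and (H3) hold for that network.*

**Proof:** Clearly (ii) implies (i), and (i) implies (iii) by Theorem 3.4. If (H3) fails, all three statements are false for every $T$. Otherwise take $T_0=1/\max(1,\kappa)$, which is positive by Lemma 3.1, and apply Theorem 3.2. ◁

We turn to question 3 under the following assumption.

**(H4)** *For each $i$ there is $\xi_i^c\in(0,a]$ such that $f_i'>0$ on $[0,\xi_i^c)$ and $f_i$ is non-increasing on $[\xi_i^c,a]$. Moreover, $\xi_i^*\le\xi_i^c$ for all $i$, with equality for at most one $i$.*

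A steady state is *congested* if $\xi_i>\xi_i^c$ for some $i$. Consider regulators

$$\zeta^+=G(\zeta,x),\qquad u=H(\zeta,x)\in[b_{\min},b_{\max}],\tag{3.7}$$

with an arbitrary state set and arbitrary maps $G,H$. We call (3.7) *offset-free* if, for each constant $v\in[v^*,q^*-b_{\min})$, the closed loop has an equilibrium with $y=y^*$.

**Theorem 3.6:** *Assume (H1) and (H4), and consider the following statements:*

*(a) Some PI-regulator (1.4) makes $z^*$ globally exponentially stable.*

*(b) For some offset-free regulator (3.7), every closed-loop solution with $v\equiv v^*$ satisfies $y(t)\to y^*$.*

*(c) Every congested steady state with $|\xi|+\varphi\le a$ has $|\xi|>x^*$ and $\varphi>q_{\min}$.*

*(d) Conditions (H2) and (H3) hold.*

*Then (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). The four statements are equivalent if $\kappa<1$. They are also equivalent for every sufficiently short sampling period.*

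**Proof:** The PI-regulator is offset-free, so (a) implies (b).

Assume (b), and suppose that a steady state $(\xi,\varphi)$ with $\xi_i>\xi_i^c$ violates (c). For $s\in[\xi_i,a]$ define $\bar\xi(s)$ as follows. Its $i$-th component is $s$. For $l\ne i$, its $l$-th component is the point of $[0,\xi_l^c]$ at which $f_l$ equals $f_i(s)$. This point exists because $f_i(s)\le\varphi\le f_l(\xi_l^c)$.

The function $X(s)=|\bar\xi(s)|$ is continuous, with $X(\xi_i)\le|\xi|$ and $X(a)\ge a$. If $\varphi\le q_{\min}$, put $s_0=\xi_i$. Otherwise $|\xi|\le x^*$, and we choose $s_0$ with $X(s_0)=x^*$. In the latter case $f_i(s_0)<q^*$, since $f_i(s_0)\ge q^*$ would force $X(s_0)>x^*$. In both cases $X(s_0)+f_i(s_0)\le a$.

CASE 1: $f_i(s_0)\le q_{\min}$.

There is $s_1\ge s_0$ with $a-X(s_1)=f_i(s_1)\le q_{\min}$. At $y(\bar\xi(s_1))\ne y^*$, the admitted inflow equals $f_i(s_1)$ for every admissible $u$. No control moves this point, which contradicts (b).

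CASE 2: $X(s_0)=x^*$ and $q_{\min}<f_i(s_0)<q^*$.

The number $v'=v^*+q^*-f_i(s_0)$ lies in $(v^*,q^*-b_{\min})$. Let $(y^*,\zeta)$ be an equilibrium for $v\equiv v'$. Its admitted inflow is $q^*<a-x^*$. Hence $G(\zeta,x^*)=\zeta$ and $H(\zeta,x^*)=q^*-v'=f_i(s_0)-v^*$. So $(y(\bar\xi(s_0)),\zeta)$ is an equilibrium for $v\equiv v^*$, which again contradicts (b). Thus (b) implies (c).

Assume (c). At an uncongested steady state, each $\xi_i-\xi_i^*$ has the sign of $\varphi-q^*$. So a steady state that violates (H2), or the uniqueness in (H3), must be congested. It also satisfies $|\xi|+\varphi\le a$, and either $|\xi|\le x^*$ or $\varphi\le q_{\min}$. This is excluded by (c).

If $(\eta,\nu)$ is in the kernel of (2.8), then $\sum_id_i\eta_i^2=0$. All $d_i$ are non-negative and at most one vanishes. Since $\mathbf 1^\top\eta=0$, we get $\eta=0$ and $\nu=0$. This proves (d).

The last two claims follow from Theorem 3.2 and Corollary 3.5. ◁

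## 4. Illustrative Examples

**Example 4.1:** Consider a free-flowing region and a bottleneck, with

$$f_1(s)=s/\ell,\qquad f_2(s)=\tfrac12s\exp(-s/10),\qquad a=55,\quad q_{\min}=0.1,\quad q_{\max}=3 .$$

The cells and the routing are otherwise arbitrary. We operate the bottleneck at capacity, so that $\xi_2^*=10$, $q^*=5\exp(-1)\approx1.839$ and $x^*=10+\ell q^*$. For $\ell\le20$, (H1) and (H4) hold. Since $f_2(55)>q_{\min}$, statement (c) of Theorem 3.6 reduces to

$$s+\ell f_2(s)>x^*\quad\text{for all }s\in(10,55].\tag{4.1}$$

Let $\ell=10$. Since $f_2'\ge-\frac12\exp(-2)>-0.068$, condition (4.1) holds and $\kappa\le0.068/(1-0.68)<0.22$. Every $k_1\in[0.22,1)$, with sufficiently small $k_2>0$, gives global exponential stability at capacity.

Let $\ell=20$, so that $x^*\approx46.79$. The left side of (4.1) is about $46.50$ at $s=38$ and $46.89$ at $s=39$. Hence there is a congested steady state with $|\xi|=x^*$ and $\varphi\in(0.39,0.43)$. No offset-free regulator (3.7) achieves global convergence.

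At this second steady state, $d_1=0.05$ and $d_2>-0.032$, so $M(k_1)$ is positive definite for $k_1\ge0.1$. By Proposition 2.1, both steady states are locally exponentially stable for $k_1\in[0.1,1)$ and small $k_2>0$. The network can therefore settle, with zero regulation error, at less than a quarter of its capacity. This cannot happen with one region. ◁

**Example 4.2:** This example tests the gain restrictions of Theorem 3.2. Take one region with constant speed, made of $n$ cells in series with $\theta_j\equiv\theta$. Its diagram is $f_1(s)=\theta s/n$. Under (H1), conditions (H2) and (H3) hold and $\kappa=0$.

For $n=2$, the closed-loop characteristic polynomial is

$$(s-1)(s-1+\theta)^2+\big((k_1+k_2)s-k_1\big)(s-1+2\theta).$$

The product of its roots is $(1-\theta)^2+k_1(2\theta-1)$. If $k_1>1$ and $\theta$ is close to $1$, then $z^*$ is unstable for every $k_2$. So the upper bound $1$ on $k_1$ cannot be increased.

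Now let $\theta=1/2$, so that $\tau=2n$ and $x^*=2nq^*$. Wherever $B>0$, the number $q^*$ lies between $f_1(x)$ and $q$, and

$$B\le\frac{(q-q^*)^2}{4c},\qquad R\ge x^*\big(\sqrt q-\sqrt{q^*}\big)^2\ge\frac{x^*(q-q^*)^2}{4q_{\max}}.$$

We may therefore take $c=k_1/2$ and $\Lambda=q_{\max}/(cx^*)$. Theorem 3.2 gives global exponential stability for

$$0<k_2<\frac{q_{\min}}{32\,q_{\max}}\cdot\frac{k_1^2}{n}.\tag{4.2}$$

On the other hand, every root $s\ne1$ of

$$(s-1)^2+\big(k_1(s-1)+k_2s\big)\big(1-(2s-1)^{-n}\big)=0$$

is a closed-loop eigenvalue. Put $k_2=\gamma/n$ and $s=1+\sigma/n$, and multiply by $n$. The resulting equation is analytic in $(\sigma,1/n)$. At $1/n=0$ it becomes $(k_1\sigma+\gamma)(1-\exp(-2\sigma))=0$, which has the simple root $\sigma=\mathrm i\pi$. The implicit function theorem gives a root with

$$\sigma=\mathrm i\pi+\frac{\pi^2}{n}\Big(\frac1{2(\gamma+\mathrm i\pi k_1)}-1\Big)+O(n^{-2}),\qquad|s|^2=1+\frac{\pi^2}{n^2}\Big(\frac{\gamma}{\gamma^2+\pi^2k_1^2}-1\Big)+O(n^{-3}).$$

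For $0<k_1<1/(2\pi)$ and large $n$, the gain $k_2=2\pi^2k_1^2/n$ thus destroys even local stability. In this regime (4.2) is sharp up to a factor that depends only on $q_{\max}/q_{\min}$. ◁

## 5. Concluding Remarks

For the networks (1.1) under (H1), and for sufficiently short sampling periods, global exponential stabilization by one PI-regulator is decided by the steady states alone (Corollary 3.5). Under (H4), the criterion is that every congested steady state compatible with the storage limit holds more vehicles than the set point and discharges more than the minimum inflow. When this fails, no time-invariant offset-free regulator of the total accumulation achieves global convergence (Theorem 3.6).

The results do not cover blocking between regions, uncontrolled traffic with its own routing, or input delays. They also do not cover the time-varying outflow uncertainty allowed in [11]. Whether a comparable steady-state test exists for networks with these features is left open.
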